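# When Does Iterated SparseGPT Converge? A Sharp Threshold for the Practical Iterative Optimal Brain Surgeon

Claude

*Autonomous unpublished manuscript*

## Abstract

The Iterative Optimal Brain Surgeon (I-OBS) of Wu et al. (2024) is analyzed as a sparse Newton method, but is run on neural networks by alternating a gradient step with the SparseGPT pruner. We ask whether this second algorithm converges under the assumptions made for the first. The answer depends jointly on the dimension $d$ and the condition number $\kappa$. Even with the exact Hessian, local convergence to a sparse minimizer is guaranteed precisely up to the threshold

$$\ln\kappa\cdot\ln d=(1+o(1))\,\pi^2 .$$

Above it, there are least-squares problems whose solution is unstable for every step size, although iterative hard thresholding solves them from any starting point. The same threshold governs a single call to SparseGPT. If $\ln\kappa\ln d=c$, its worst-case error relative to exact reconstruction tends to $1/\cos(c/2\pi)$ for $c<\pi^2$, and equals $\exp(d^{1-\pi^2/c+o(1)})$ for $c>\pi^2$. For every fixed $\kappa>1$ it is exponential in $d$, even at 2:4 sparsity.

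## 1 Introduction

Pruning methods in the Optimal Brain Surgeon (OBS) family remove a weight and then use the Hessian to correct the others (Hassibi and Stork, 1992). OBC (Frantar et al., 2022) corrects every surviving weight. SparseGPT (Frantar and Alistarh, 2023) sweeps through the weights in a fixed order and corrects only those it has not yet visited. This shortcut is what makes it affordable for large language models.

Wu et al. (2024) connected OBS to iterative sparse recovery. Their I-OBS method takes a Newton step and projects it onto the sparse vectors, and they show local quadratic convergence to a sparse minimizer. For model pruning they use a cheaper procedure, their Algorithm 2, in which the step is a plain gradient step and the projection is a call to SparseGPT. Their theory does not cover this procedure.

One might expect it to converge at least linearly, since it is iterative hard thresholding (IHT) with a better-informed pruner. We ask whether it does, in the most favorable setting: a strongly convex objective, a sparse minimizer, exact gradients and Hessians, and a starting point as close to the solution as we like.

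**Contributions.** We determine the critical condition number, including its leading constant.

- The iteration converges locally if $\ln\kappa\le\pi^2/(\ln d+7)$, and globally if $\ln\kappa\le 1/(\ln d+7)$ (Theorem 1).
- For large $d$, there is a quadratic with $\ln\kappa\le\pi^2/(\ln d-\ln\ln d-2)$ whose minimizer is unstable for all step sizes. Outside a countable set of step sizes, convergence to it fails from zero and from almost every other starting point, however the masks are chosen (Theorem 2).
- The worst-case error of one-shot SparseGPT has a phase transition at the same point. We find its exact limit below the threshold and its growth exponent above it (Theorem 3).
- An exact refit, a Newton step, or heavy damping each restores local convergence (Lemma 3). Damping by a fixed fraction of the mean diagonal does not.

## 2 Related Work

**Model compression.** SparseGPT shares its Cholesky update with the quantizer GPTQ. The error of GPTQ has been analyzed through linear feedback (Chee et al., 2023), through Babai's algorithm (Chen et al., 2025), and through an exact error recursion (Zhang et al., 2025). The description of the update in Lemma 1 is the pruning form of these identities. The quantization bounds use the fact that, without clipping, each rounding error is at most a grid step. In pruning, the error at a coordinate is the entire current weight, including all earlier corrections, so errors can feed on themselves. For SparseGPT itself, Li et al. (2024) analyze the running time, and Su and Wang (2026) study the column order empirically. We know of no earlier result on its worst-case approximation ratio or on the convergence of its iteration.

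**Sparse recovery.** IHT (Blumensath and Davies, 2009) has dimension-free guarantees at every condition number once the sparsity budget is relaxed (Jain et al., 2014). Axiotis and Sviridenko (2022) reduce the relaxation needed by adding regularization. Backward elimination, which is OBC on a single row, recovers the support under small noise (Couvreur and Bresler, 2000; Ament and Gomes, 2021). Once a support is chosen, these methods project orthogonally onto it, in the Euclidean or the Hessian metric. SparseGPT does not. It is classical that stepping and projecting in different metrics can destroy descent (Gafni and Bertsekas, 1984), but Lemma 3(a) shows that this mismatch alone does not cause the instability found here.

**Further comparison.** Triangular truncation has norm of order $\ln d$ (Kwapień and Pełczyński, 1970), with sharp constants due to Angelos et al. (1992) and Mathias (1993). Our Lemma 4 is a known bound from this line of work. The resulting logarithm in Cholesky perturbation bounds appears in Drmač et al. (1994) and Edelman and Mascarenhas (1995). Our examples use $\arctan$, the standard analytic function with bounded real part and unbounded imaginary part. They are similar in spirit to the fact that sampling can create unstable zeros in a linear system (Åström et al., 1984). What we add is that a pruning mask turns this logarithmic effect into an exponential one, at an exactly determined point.

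## 3 Derivation and convergence of iterated SparseGPT

### 3.1 Notation

We write $\|\cdot\|$ for the Euclidean and spectral norms. For $H\succ0$, we write $\|\cdot\|_H$ for the norm $(x^\top Hx)^{1/2}$ and for its induced operator norm. A *mask* $Q\subseteq[d]$ is the set of kept indices, $P=[d]\setminus Q$ is the pruned set, and $\mathbb R^Q$ is the space of vectors supported in $Q$. Subscripts such as $x_Q$ and $H_{PQ}$ denote subvectors and submatrices, and $e_j$ is a standard basis vector.

We factor $H^{-1}=CC^\top$ with $C$ lower triangular with positive diagonal. We put $R=C^{-1}$, so that $H=R^\top R$.

### 3.2 Problem Setup and Assumptions

Split $[d]$ into consecutive blocks of even length. A mask is *admissible* if it contains exactly half of each block, so it has size $k=d/2$. Blocks of length four give 2:4 sparsity, and a single block gives unstructured 50% sparsity. Our results hold for every such partition.

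**Assumption 1 (Smoothness and strong convexity).** The function $f:\mathbb R^d\to\mathbb R$ is $C^2$ and satisfies $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. We set $\kappa=L/\mu$.

**Assumption 2 (Sparse minimizer).** The minimizer $\theta^*$ of $f$ is supported in an admissible mask.

We study the iteration

$$\theta_{t+1}=\operatorname{SparseGPT}\big(\theta_t-\eta_t\nabla f(\theta_t),\,H_t\big),\qquad H_t=\nabla^2f(\theta_t).\tag{1}$$

For $f(\theta)=\frac12\|X\theta-y\|^2$, the matrix $H_t=X^\top X$ is the layerwise Hessian. Then (1) is the sequence of pruned weights in Algorithm 2 of Wu et al., run with full batches on one row of a linear layer.

We say that (1) *converges locally at rate* $q<1$ if $\|\theta_t-\theta^*\|\le\mathrm{const}\cdot q^t\|\theta_0-\theta^*\|$ for all $\theta_0$ in some neighborhood of $\theta^*$.

### 3.3 SparseGPT as an Oblique Projection

> **Algorithm 1.** $\operatorname{SparseGPT}(z,H)$ on one row (Frantar and Alistarh, 2023)
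>
> Set $x\gets z$, $\xi\gets0$, $P\gets\emptyset$. For $j=1,\dots,d$:
>
> 1. If $j$ opens a block, add to $P$ the half of that block with the smallest scores $|x_i|/C_{ii}$.
> 2. If $j\in P$, set $\xi_j\gets x_j/C_{jj}$ and $x\gets x-\xi_jCe_j$.
>
> Return $x$.

Given the mask, this procedure is a linear projection. Its norm is controlled by how far $R$ rotates vectors.

**Lemma 1.** *If Algorithm 1 selects the mask $Q$, it returns $\Pi_Qz$, where*

$$(\Pi_Qz)_P=0,\qquad(\Pi_Qz)_Q=z_Q+Bz_P,\qquad B=(R_{QQ})^{-1}R_{QP}.\tag{2}$$

*If $\angle(x,Rx)\le\alpha<\pi/2$ for all $x\ne0$, then $\|\Pi_Q\|_H\le1/\cos\alpha$ for every $Q$.*

The symmetric square root of $H$ never rotates a vector by a right angle. The triangular one can, but for small $\kappa$ this requires a large dimension.

**Lemma 2.** *If $H\in\mathbb R^{d\times d}$ has condition number at most $\kappa$, then for all $x\neq0$,*

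$$\angle(x,Rx)\le\alpha(d,\kappa):=\frac{\ln\kappa}{2\pi}\Big(\ln d+2+\frac\pi2\Big).$$

*If the spectrum of $H$ lies in $[\kappa^{-1/2},\kappa^{1/2}]$, then also $\|C-I\|\le\kappa^{1/4}\alpha(d,\kappa)$.*

Setting $\alpha=\pi/2$ gives the constant $\pi^2$. Complete proofs of all statements in this section are in Appendix A.

### 3.4 Convergence below the threshold

**Theorem 1.** *Let Assumptions 1 and 2 hold, and let $\eta_t=2/(L+\mu)$.*

*(a) If $\ln\kappa\,(\ln d+7)\le\pi^2$, then*

$$q_0:=\frac{\kappa-1}{(\kappa+1)\cos\alpha(d,\kappa)}<1,$$

*and (1) converges locally at every rate $q\in(q_0,1)$.*

*(b) If $\ln\kappa\,(\ln d+7)\le1$, then $\|\theta_{t+1}-\theta^*\|\le\frac13\|\theta_t-\theta^*\|$ from every starting point.*

*Proof sketch.* Near $\theta^*$, the selected mask contains the true support. The gradient step contracts the error by $(\kappa-1)/(\kappa+1)$, and the projection expands it by at most $1/\cos\alpha$. Under the stronger hypothesis of (b), $C$ is close to a multiple of the identity, and the selected mask can be compared with the true one at any distance from $\theta^*$. ∎

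### 3.5 Instability above the threshold

**Theorem 2.** *For every sufficiently large even $d$, there are a matrix $H\succ0$ whose condition number satisfies*

$$\ln\kappa\le\frac{\pi^2}{\ln d-\ln\ln d-2}$$

*and a vector $\theta^*$ whose support is the set of even indices, such that the following holds for $f(\theta)=\frac12\|\theta-\theta^*\|_H^2$.*

*(a) There are a neighborhood $U$ of $\theta^*$ and a vector $u\in\mathbb C^d$ with $u^\top\theta^*\ne0$ such that, for every $\eta_t>0$,*

$$|u^\top(\theta_{t+1}-\theta^*)|\ge(1+\eta_t)\,|u^\top(\theta_t-\theta^*)|$$

*whenever $\theta_t$ and $\theta_{t+1}$ are $k$-sparse points of $U$. In particular, no positive step sizes make (1) converge locally.*

*(b) Fix any positive schedule $(a_t)$ and let $\eta_t=\eta a_t$. For all but countably many $\eta>0$, the iterates fail to converge to $\theta^*$ from $\theta_0=0$, and from Lebesgue-almost every $\theta_0$ in any given linear subspace.*

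*Both parts remain true if step 1 of Algorithm 1 is replaced by any rule that keeps $k$ weights.*

*Proof sketch.* On the true support $Q$, one round multiplies the error by $I-\eta_tK$, where

$$K=H_{QQ}+BH_{PQ}.\tag{3}$$

We take $R$ to be essentially the triangular Toeplitz matrix with symbol $\exp(\epsilon\arctan\zeta)$, for which $\ln\kappa\le\pi\epsilon$. With the alternating mask, $B$ has symbol $\tanh(\epsilon\arctan\zeta)$. This function has poles inside the unit disk, at distance about $2e^{-\pi/\epsilon}$ from the boundary. The entries of $B$ therefore grow exponentially at distances beyond $e^{\pi/\epsilon}$ from the diagonal. A very small correlation between the two ends of the row feeds this amplified error back into the gradient, and makes $\operatorname{tr}K$ negative. ∎

**Discussion and Implications.** Let $\kappa_c(d)$ be the supremum of those $\kappa$ for which every problem satisfying Assumptions 1 and 2 admits a locally convergent step size. For large $d$, Theorems 1 and 2 give

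$$\frac{\pi^2}{\ln d+7}\;\le\;\ln\kappa_c(d)\;\le\;\frac{\pi^2}{\ln d-\ln\ln d-2}.$$

Thus no bound $\kappa\le\kappa_0$ with $\kappa_0>1$ guarantees convergence in all dimensions.

The problems in Theorem 2 satisfy all the assumptions of Wu et al., and their Newton-based I-OBS solves them in one step. They are also easy for IHT. The top-$k$ operator $T_k$ satisfies $\|T_k(z)-\theta^*\|\le2\|z-\theta^*\|$, so IHT contracts globally by the factor $2(\kappa-1)/(\kappa+1)=O(1/\ln d)$.

In practice SparseGPT is given the damped matrix $H+\lambda I$, with $\lambda=\lambda_0\operatorname{tr}(H)/d$ for a constant $\lambda_0$ such as $0.01$. This does not remove the instability. Let $A$ be the matrix built in the proof of Theorem 2, which satisfies $\|A-I\|\to0$. Take the true Hessian to be $A-\lambda I$, with $\lambda=\frac{\lambda_0}{1+\lambda_0}\operatorname{tr}(A)/d$. The pruner then sees $A$, and $K$ becomes $K-\lambda I$, whose trace is more negative. The true condition number still satisfies $\ln\kappa\le(1+\lambda_0+o(1))\pi^2/\ln d$.

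### 3.6 The error of one-shot SparseGPT

We compare SparseGPT with exact OBS reconstruction on the same mask:

$$\Lambda(d,\kappa)=\sup_{H,Q,z}\ \frac{\|z-\Pi_Qz\|_H}{\min_{y\in\mathbb R^Q}\|z-y\|_H}.$$

Here $H$ has condition number at most $\kappa$, $Q$ is admissible, and $z\notin\mathbb R^Q$.

Adding a large multiple of the indicator vector of $Q$ to $z$ leaves this ratio unchanged. It also makes $Q$ the optimal mask, and makes Algorithm 1 select $Q$ (by Lemma 5 and rescaling). Lower bounds on $\Lambda$ therefore apply to the full adaptive algorithm, compared with the best $k$-sparse approximation.

**Theorem 3.** *Let $\ln\kappa=c/\ln d$ with $c>0$ fixed, and let $d\to\infty$ through even values.*

*(a) If $c<\pi^2$, then $\Lambda(d,\kappa)\to1/\cos(c/2\pi)$.*

*(b) If $c>\pi^2$, then $\ln\Lambda(d,\kappa)=d^{\,1-\pi^2/c+o(1)}$.*

*Moreover, for every $\kappa>1$ and every even $d$,*

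$$\Lambda(d,\kappa)\ge\frac{\pi(1-\rho^2)}{\sqrt\kappa\,\ln\kappa}\;\rho^{-d},\qquad\rho=\tanh\frac{\pi^2}{2\ln\kappa}<1.\tag{4}$$

By comparison, magnitude pruning with no correction at all is always within a factor $\sqrt\kappa$ of optimal, because it is optimal in the Euclidean norm.

### 3.7 Stable Variants

**Lemma 3.** *Let Assumptions 1 and 2 hold, with arbitrary $d$ and $\kappa$, and let $\eta_t=2/(L+\mu)$.*

*(a) If SparseGPT is used only to select the mask, and the kept weights are then refitted exactly in the $H_t$-norm, the iteration converges locally at every rate $q\in(\frac{\kappa-1}{\kappa+1},1)$.*

*(b) If SparseGPT is given $H_t+\lambda I$ with $\lambda\ge L\sqrt\kappa\,(\ln d+4)/(2\pi)$, the iteration converges locally.*

*(c) If $\nabla^2f$ is $M$-Lipschitz and the gradient step is replaced by a Newton step, then near $\theta^*$,*

$$\|\theta_{t+1}-\theta^*\|\le\sqrt\kappa\,\Lambda(d,\kappa)\,\frac M{2\mu}\,\|\theta_t-\theta^*\|^2 .$$

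The instability therefore needs both of the substitutions that lead from I-OBS to (1).

## 4 Examples

The following examples are closed-form calculations.

**Example 1: Divergence with three weights.** Use a single block of three weights and keep one. Let $\theta^*=e_2$ and

$$R=\begin{pmatrix}1&0&0\\-1&1&0\\4&1&1\end{pmatrix},\qquad H=R^\top R=\begin{pmatrix}18&3&4\\3&2&1\\4&1&1\end{pmatrix}.$$

From $\theta=(1+a)e_2$ with $a>0$, a gradient step on $\frac12\|\theta-\theta^*\|_H^2$ gives

$$z=(-3\eta a,\ 1+a-2\eta a,\ -\eta a).$$

For $\eta\le1/5$, SparseGPT keeps the second weight and sets it to $z_2-z_1=1+(1+\eta)a$. The loss therefore tends to infinity for every $0<\eta\le1/5$.

**Example 2: A two-band filter.** The factor $R$ behind (4) is a truncated causal filter, with gain $\kappa^{1/4}$ on the lower half of the frequencies and $\kappa^{-1/4}$ on the upper half. The mask keeps every second weight. Formula (4) gives $\Lambda>10^{11}$ for $\kappa=100$, $d=128$, and $\Lambda>10^{47}$ for $\kappa=10$, $d=4096$.

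## 5 Limitations and Future Work

Our results are worst-case, for one row, a given column order and full batches. The extreme ratios in Example 2 use pruned weights that are tiny compared with the kept ones, so that the selected mask does not change. Wu et al. observe that accuracy declines after a few rounds on Llama models, and suggest overfitting as the cause. We do not claim that instability explains this observation. Computing the spectrum of (3) on real layers would be a first test.

Theorem 2 uses a budget equal to the sparsity of $\theta^*$, whereas Theorem 1 allows any slack. We leave open how slack in every block changes the threshold, and whether the $\ln\ln d$ term is necessary.

## A Deferred Proofs

Multiplying $H$ by a positive scalar changes neither the output of Algorithm 1 nor the angles $\angle(x,Rx)$. We call $H$ *normalized* if its spectrum lies in $[\kappa^{-1/2},\kappa^{1/2}]$. The singular values and diagonal entries of $R$ and $C$ then lie in $[\kappa^{-1/4},\kappa^{1/4}]$. Lemmas 4–6 are proved in Appendix B.

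### A.1 Proof of Lemma 1

For $j\in P$, step $j$ sets $x_j$ to zero. Later steps leave it unchanged, because $C$ is lower triangular. The output therefore satisfies $x=z-C\xi$ with $x_P=0$ and $\xi_Q=0$. Hence $(Rx)_Q=(Rz)_Q$, that is,

$$R_{QQ}x_Q=R_{QQ}z_Q+R_{QP}z_P .$$

The matrix $R_{QQ}$ is triangular with positive diagonal, so it is invertible and (2) follows.

For $x=\Pi_Qz$, which is supported in $Q$,

$$\cos\alpha\,\|x\|\,\|Rx\|\le x^\top Rx=x^\top Rz\le\|x\|\,\|Rz\| .$$

Since $\|Ry\|=\|y\|_H$ for all $y$, this proves the norm bound. ∎

### A.2 Proof of Lemma 2

Normalize $H$. For $t\in[0,1]$, write $H^t=R_t^\top R_t$ with $R_t$ lower triangular with positive diagonal. This is a smooth path from $I$ to $R$. The matrix $X_t=\dot R_tR_t^{-1}$ is lower triangular, and differentiating gives

$$E_t:=X_t+X_t^\top=V_t^\top(\ln H)V_t,\qquad V_t=H^{t/2}R_t^{-1}.$$

The matrix $V_t$ is orthogonal, so $\|E_t\|\le\frac12\ln\kappa$. By triangularity, $(X_t)_{ij}=\frac12(1+\operatorname{sgn}(i-j))(E_t)_{ij}$. Lemma 4 now yields

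$$\|X_t\|\le\frac{\ln\kappa}4\Big(1+\frac2\pi(\ln d+2)\Big)=\alpha(d,\kappa).$$

The vector $y_t=R_tx$ satisfies $\dot y_t=X_ty_t$. Its direction therefore moves on the unit sphere with speed at most $\|X_t\|$, which proves the angle bound. The second claim follows by integrating $\frac d{dt}R_t^{-1}=-R_t^{-1}X_t$ and using $\|R_t^{-1}\|\le\kappa^{1/4}$. ∎

### A.3 Proof of Theorem 1

Put $\delta_t=\theta_t-\theta^*$, $z=\theta_t-\eta_t\nabla f(\theta_t)$ and $w=z-\theta^*$. Then $w=(I-\eta_t\bar H)\delta_t$, where $\bar H$ is the average Hessian on the segment $[\theta^*,\theta_t]$. In particular,

$$\|w\|\le\frac{\kappa-1}{\kappa+1}\|\delta_t\|=\tanh\big(\tfrac12\ln\kappa\big)\|\delta_t\|.\tag{5}$$

**(a)** Write $\alpha=\alpha(d,\kappa)$. Since $2+3\pi/2<7$, the hypothesis gives $\alpha+\frac12\ln\kappa<\pi/2$. Also $\arcsin(\tanh a)=\int_0^a\operatorname{sech}\le a$ for $a\ge0$. Therefore

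$$\cos\alpha>\sin\big(\tfrac12\ln\kappa\big)\ge\tanh\big(\tfrac12\ln\kappa\big),$$

which means $q_0<1$.

For small $\delta_t$, Lemma 5 shows that the selected mask $Q$ contains the support of $\theta^*$. Hence $\Pi_Q\theta^*=\theta^*$ and $\delta_{t+1}=\Pi_Qw$. By continuity of the Hessian, $w=(I-\eta_tH_t)\delta_t+o(\|\delta_t\|)$. The matrix $I-\eta_tH_t$ commutes with $H_t$, so its $H_t$-norm is at most $(\kappa-1)/(\kappa+1)$. Lemmas 1 and 2 give

$$\|\delta_{t+1}\|_{H_t}\le(q_0+o(1))\,\|\delta_t\|_{H_t}\qquad\text{as }\delta_t\to0.$$

Since $H_t\to\nabla^2f(\theta^*)$ as $\delta_t\to0$, the same inequality holds in the fixed norm of $\nabla^2f(\theta^*)$. A small ball in that norm is thus invariant, and on it the error contracts by $q$.

**(b)** Normalize $H_t$ inside the pruner. The hypothesis gives $\ln\kappa\le1/7$ and $\alpha\le1/(2\pi)$. By Lemma 2,

$$\|C-I\|\le e^{1/28}/(2\pi)<1/6 .$$

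Write $C=C'+N$, where $C'$ is the block-diagonal part of $C$. Then $\|C'-I\|\le1/6$ and $\|N\|\le1/3$.

Let $y=z-N\xi$. On each block, $y$ equals the working vector at the moment that block is opened. The output is $x=y-C'\xi$. Since $x_P=0$ and $\xi_Q=0$, we get $y_P=C'_{PP}\xi_P$, and so $\|y_P\|\ge\frac56\|\xi\|$.

Let $P^*$ be the complement of an admissible mask containing the support of $\theta^*$. The selection rule gives

$$\sum_{i\in P}y_i^2/C_{ii}^2\le\sum_{i\in P^*}y_i^2/C_{ii}^2 .$$

As $z_{P^*}=w_{P^*}$ and $\sqrt\kappa\le e^{1/14}<1.08$, it follows that

$$\tfrac56\|\xi\|\le\|y_P\|\le\sqrt\kappa\,\|y_{P^*}\|\le1.08\big(\|w\|+\tfrac13\|\xi\|\big).$$

Thus $\|\xi\|\le2.3\|w\|$, and $\|\delta_{t+1}\|=\|w-C\xi\|\le4\|w\|$. Finally, (5) gives $\|w\|\le\|\delta_t\|/14$. ∎

### A.4 Proof of Theorem 2

**Construction.** Put $n=d-2$ and define $\epsilon$, $\rho$ and $s$ by

$$e^{-\pi/\epsilon}=\frac{7\ln d}d,\qquad\rho=\tanh\frac\pi{2\epsilon},\qquad s=\sqrt\rho .$$

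Let $T\in\mathbb R^{n\times n}$ and $B$ be as in Lemma 6. Set $v=\big(e_1-\operatorname{sgn}(B_{n1})e_n\big)/d$ and

$$R=\begin{pmatrix}T&0&0\\v^\top&1&0\\0&0&1\end{pmatrix},\qquad H=R^\top R .$$

By Lemma 6(i), the singular values of $R$ are within $\sqrt2/d$ of $[e^{-\pi\epsilon/4},e^{\pi\epsilon/4}]$. Hence

$$\ln\kappa\le\pi\epsilon+O(1/d)=\frac{\pi^2}{\ln d-\ln\ln d-\ln7}+O(1/d).$$

Replacing $\ln7$ by the larger number $2$ increases the fraction by an amount of order $1/\ln^2d$. This absorbs the error term and gives the stated bound for large $d$.

**The trace of $K$.** Let $Q$ be the set of even indices. The vector $v$ sits in row $n+1$, which is pruned. The matrix in (2) is therefore $B$ padded with zeros. The leading $n\times n$ block of $H$ is $T^\top T+vv^\top$, so (3) gives

$$\operatorname{tr}K=\operatorname{tr}H_{QQ}+\sum_{\substack{j<i\le n\\ i\text{ even},\ j\text{ odd}}}B_{ij}(T^\top T)_{ji}-\frac{|B_{n1}|}{d^2}.$$

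By Lemma 6, a summand with $i-j=m$ has absolute value at most

$$\epsilon\rho^{1-m}s^{2m}e^{\pi\epsilon/2}=\epsilon\rho\,e^{\pi\epsilon/2},$$

which is at most $1$ for large $d$. Also $\|H\|\le2$ for large $d$, so the first two terms total at most $d^2$.

For the last term, we use the elementary bounds

$$1-\rho^2\ge e^{-\pi/\epsilon},\qquad\ln(1/\rho)=2\operatorname{artanh}(e^{-\pi/\epsilon})\ge2e^{-\pi/\epsilon}.\tag{6}$$

Together with Lemma 6(iii), they give, for large $d$,

$$|B_{n1}|=s^{n-1}b_{n-1}\ge\frac{1-\rho^2}\epsilon\,\rho^{-(d-1)/2}\ge\frac1d\,d^{\,7(d-1)/d}\ge\frac{d^6}2 .$$

Hence $\operatorname{tr}K\le d^2-d^4/2\le-d$, and $K$ has an eigenvalue $\omega$ with $\operatorname{Re}\omega\le-1$. Let $u\in\mathbb C^Q$ be a corresponding left eigenvector, extended by zeros to $\mathbb C^d$. Choose a real $\theta^*$ with support exactly $Q$ and $u^\top\theta^*\ne0$.

**(a)** Let $U$ be the open ball of radius $\min_{i\in Q}|\theta_i^*|$ around $\theta^*$. Every $k$-sparse point of $U$ has support $Q$. If $\theta_t$ and $\theta_{t+1}$ are such points, the mask used in that round must be $Q$, whatever rule selected it. Writing $\delta_t=\theta_t-\theta^*$, Lemma 1 gives

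$$(\delta_{t+1})_Q=(I-\eta_tK)(\delta_t)_Q .$$

Thus $u^\top\delta_{t+1}=(1-\eta_t\omega)u^\top\delta_t$, and $|1-\eta_t\omega|\ge1+\eta_t$.

Local convergence from $\theta_0=(1+a)\theta^*$, with $a>0$ small, would keep all iterates in $U$ and force $u^\top\delta_t\to0$. This is impossible because $u^\top\delta_0\neq0$.

**(b)** Suppose $\theta_t\to\theta^*$. By (a), $|u^\top\delta_t|$ is eventually nondecreasing. It also tends to zero, so $u^\top\delta_\tau=0$ for some $\tau$.

Fix $\tau$ and a sequence of $\tau$ masks. Along this sequence, Lemma 1 shows that

$$u^\top\delta_\tau=p(\eta)+g(\eta)^\top\theta_0,$$

where $p$ and the entries of $g$ are polynomials in $\eta$. Setting $\eta=0$ and $\theta_0=0$ shows that $p(0)=-u^\top\theta^*\ne0$.

There are countably many choices of $\tau$ and masks, so only countably many $\eta$ are roots of one of the polynomials $p$. For any other $\eta$, the starting points that converge to $\theta^*$ lie in a countable union of affine sets that miss the origin. Such a union has measure zero in every linear subspace. ∎

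### A.5 Proof of Theorem 3

A projection $\Pi\notin\{0,I\}$ on a finite-dimensional inner product space satisfies $\|I-\Pi\|=\|\Pi\|$ (see Szyld, 2006). Since $I-\Pi_Q$ vanishes on $\mathbb R^Q$,

$$\Lambda(d,\kappa)=\sup_{H,Q}\|I-\Pi_Q\|_H=\sup_{H,Q}\|\Pi_Q\|_H.\tag{7}$$

**Lower bounds.** Apply Lemma 6 with $n=d$, $s=1$ and $\epsilon=(\ln\kappa)/\pi$, and take $R=T$. Then $H$ has condition number at most $\kappa$. For $z$ supported in $P$, the vector $z-\Pi_Qz$ has components $-Bz_P$ on $Q$ and $z_P$ on $P$. Hence

$$\Lambda(d,\kappa)\ge\kappa^{-1/2}\sqrt{1+\|B\|^2}.\tag{8}$$

Using $\|B\|\ge b_{d-1}$ and Lemma 6(iii) proves (4). When $\ln\kappa=c/\ln d$, we have $e^{-\pi/\epsilon}=d^{-\pi^2/c}$. Then (4) and (6) give

$$\ln\Lambda\ge2d^{1-\pi^2/c}-O(\ln d),$$

which is the lower bound in (b).

Now let $c<\pi^2$. Flipping the signs of alternate rows and columns turns $B$ into a triangular Toeplitz matrix of size $d/2$, with nonnegative diagonals $b_1,b_3,\dots$. Testing it against the all-ones vector gives

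$$\|B\|\ge\sum_{m<d}(1-m/d)\,b_m .$$

Put $J=d/\ln d$ and $\zeta=1-(\ln d)^3/d$. Since $1-\rho\le2d^{-\pi^2/c}=o(1/d)$, we have $\zeta/\rho\le1-(\ln d)^3/(2d)$ for large $d$. By Lemma 6(iii),

$$\sum_{m>J}b_m\zeta^m\le\epsilon\sum_{m>J}(\zeta/\rho)^m\le d\,e^{-(\ln d)^2/2}\to0 .$$

Therefore

$$\|B\|\ge\Big(1-\frac1{\ln d}\Big)\big(\tan(\epsilon\operatorname{artanh}\zeta)-o(1)\big).$$

The right side tends to $\tan(c/2\pi)$, because $\operatorname{artanh}\zeta\sim\frac12\ln d$. With (8), this is the lower bound in (a).

**Upper bounds.** For (a), combine (7) with Lemmas 1 and 2, noting that $\alpha(d,\kappa)\to c/2\pi$.

For (b), normalize $H$, fix $c'>c$, and put $h=\lfloor d^{\pi^2/c'}\rfloor$. For an interval $S\subseteq[d]$, triangularity gives $(R_{SS})^{-1}=C_{SS}$. The singular values of $R_{SS}$ therefore lie in $[\kappa^{-1/4},\kappa^{1/4}]$. Moreover, $\alpha(h,\kappa)\to\pi c/(2c')<\pi/2$. By Lemma 2, there is a constant $\gamma\in(0,1)$ such that, for large $d$,

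$$x^\top R_{SS}x\ge2\gamma\|x\|^2\qquad\text{whenever }|S|\le h.$$

For longer intervals we use the trivial bound $x^\top R_{SS}x\ge-2\|x\|^2$.

Let $\sigma=e^{-\beta/h}$, where the constant $\beta$ satisfies $8e^{-\beta/2}\le\gamma$. Partition $[d]$ into random intervals by cutting each gap independently with probability $1-\sigma$. Indices $i\ge j$ share an interval with probability $\sigma^{i-j}$. The expected block-diagonal part of $R$ is therefore $DRD^{-1}$, where $D=\operatorname{diag}(\sigma^i)$.

An index lies in an interval longer than $h$ only if at least $h/2$ consecutive gaps on one side of it are uncut. This has probability at most $2e^{-\beta/2}$. Taking expectations,

$$x^\top DRD^{-1}x\ge\big(2\gamma-(2\gamma+2)\cdot2e^{-\beta/2}\big)\|x\|^2\ge\gamma\|x\|^2 .$$

Every principal submatrix of $DRD^{-1}$ thus has an inverse of norm at most $1/\gamma$. Undoing the scaling gives $\|(R_{QQ})^{-1}\|\le\sigma^{-d}/\gamma$. Since $(\Pi_Qz)_Q=(R_{QQ})^{-1}(Rz)_Q$,

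$$\|\Pi_Q\|_H\le\|R\|\,\|(R_{QQ})^{-1}\|\le\frac2\gamma\,e^{\beta d/h}.$$

Hence $\ln\Lambda=O(d^{1-\pi^2/c'})$ for every $c'>c$. ∎

### A.6 Proof of Lemma 3

In each case, Lemma 5 shows that near $\theta^*$ the selected mask contains the true support.

**(a)** The refit is the $H_t$-orthogonal projection onto $\mathbb R^Q$, which has $H_t$-norm one. The proof of Theorem 1(a) applies with $1/\cos\alpha$ replaced by $1$.

**(b)** The matrix $A=H_t+\lambda I$ has condition number at most $e^{L/\lambda}$, and $\alpha':=\alpha(d,e^{L/\lambda})<1/\sqrt\kappa$. Hence $\sin\alpha'<2\sqrt\kappa/(\kappa+1)$, which gives $\cos\alpha'>(\kappa-1)/(\kappa+1)$. Since $A$ commutes with $H_t$, the proof of Theorem 1(a) applies in the $A$-norm.

**(c)** The Newton point $z$ satisfies the standard estimate $\|z-\theta^*\|\le\frac M{2\mu}\|\theta_t-\theta^*\|^2$. We have $\theta_{t+1}-\theta^*=\Pi_Q(z-\theta^*)$, and (7) gives $\|\Pi_Q\|\le\sqrt\kappa\,\Lambda(d,\kappa)$. ∎

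## B Technical Lemmas

**Lemma 4** (cf. Mathias, 1993). *For $E\in\mathbb R^{d\times d}$, the matrix with entries $\operatorname{sgn}(i-j)E_{ij}$ has norm at most $\frac2\pi(\ln d+2)\|E\|$.*

*Proof.* Let $\phi_l=(2l-1)\pi/d$ for $l\in[d]$. For $m\ge1$,

$$\cot(\phi/2)\sin m\phi=1+2\sum_{a=1}^{m-1}\cos a\phi+\cos m\phi .$$

Also $\sum_l\cos a\phi_l=0$ for $0<a<d$. Hence

$$\operatorname{sgn}(m)=\frac1d\sum_l\cot(\phi_l/2)\sin m\phi_l\qquad(|m|<d).$$

The matrix $[\sin((i-j)\phi)E_{ij}]$ is $1/(2\mathrm i)$ times the difference of two unitary conjugates of $E$, so its norm is at most $\|E\|$. It remains to note that

$$\frac1d\sum_l|\cot(\phi_l/2)|\le\frac4\pi\sum_{l\le d/2}\frac1{2l-1}\le\frac4\pi\Big(1+\frac12\ln d\Big).\qquad∎$$

**Lemma 5 (Stability of the support).** *Let $\theta^*$ be supported in an admissible mask, and fix $0<\mu\le L$. For all $z$ sufficiently close to $\theta^*$ and all $\mu I\preceq H\preceq LI$, the mask selected by Algorithm 1 contains the support of $\theta^*$.*

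*Proof.* Put $w=z-\theta^*$. The entries of $C$ and the numbers $1/C_{jj}$ are bounded uniformly in $H$. We show by induction on $j$ that $x=\theta^*+O(\|w\|)$.

When a block is opened, at least half of its coordinates are zeros of $\theta^*$, and these have scores $O(\|w\|)$. The other scores are bounded away from zero. For small $w$, only zeros of $\theta^*$ are pruned. Each such coordinate has $\xi_j=O(\|w\|)$, which continues the induction. ∎

**Lemma 6 (The extremal Toeplitz family).** *Let $n$ be even, and let $Z$ be the $n\times n$ lower shift matrix. For $\epsilon>0$ and $0<s\le1$, put*

$$T=\exp(\epsilon\arctan(sZ)),\qquad\rho=\tanh\frac\pi{2\epsilon},\qquad\tan(\epsilon\operatorname{artanh}\zeta)=\sum_{m\text{ odd}}b_m\zeta^m .$$

*Let $Q$ and $P$ be the even and odd indices in $[n]$, and let $B=(T_{QQ})^{-1}T_{QP}$, indexed by $Q\times P$.*

*(i) $T$ is unit lower triangular, its singular values lie in $[e^{-\pi\epsilon/4},e^{\pi\epsilon/4}]$, and $|(T^\top T)_{ij}|\le e^{\pi\epsilon/2}s^{|i-j|}$.*

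*(ii) $B_{ij}=(-1)^{(m-1)/2}s^mb_m$ if $m=i-j>0$, and $B_{ij}=0$ otherwise.*

*(iii) For every odd $m\ge1$,*

$$\frac{1-\rho^2}\epsilon\,\rho^{-m-1}\le b_m\le\epsilon\,\rho^{1-m}.$$

*Proof.* Since $Z$ is nilpotent, all power series in $Z$ are finite sums.

**(i)** Let $r(\zeta)=\exp(\epsilon\arctan\zeta)=\sum_lr_l\zeta^l$, so that $r_0=1$. In the unit disk, $|\operatorname{Re}\arctan\zeta|<\pi/4$, and so $|r|^{\pm1}\le e^{\pi\epsilon/4}$. The matrices $T^{\pm1}$ are compressions of multiplication by $r(s\zeta)^{\pm1}$ on the Hardy space of the disk. This bounds their norms by $e^{\pi\epsilon/4}$.

By Parseval's identity, $\sum_lr_l^2\le e^{\pi\epsilon/2}$. For $i\ge j$,

$$(T^\top T)_{ij}=\sum_{l=i}^nr_{l-i}\,r_{l-j}\,s^{2l-i-j}.$$

Each exponent is at least $i-j$, so the Cauchy–Schwarz inequality gives the last claim.

**(ii)** The matrix $G=\epsilon\arctan(sZ)$ contains only odd powers of $Z$. In $T=\cosh G+\sinh G$, the first term therefore preserves the parity of indices and the second reverses it. It follows that $B=(\tanh G)_{QP}$. With $F(\zeta)=\tan(\epsilon\operatorname{artanh}\zeta)$, we have $\tanh(\epsilon\arctan\zeta)=\mathrm iF(-\mathrm i\zeta)$, which gives the stated coefficients.

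**(iii)** We use the Nevanlinna–Loewner representation (Bhatia, 1997, Section V.4). It states that if $F$ maps the upper half-plane analytically into itself, extends analytically across $(-\rho,\rho)$ with real values, and has $F(0)=0$, then

$$F(\zeta)=\int_{[-1/\rho,\,1/\rho]}\frac\zeta{1-t\zeta}\,d\nu(t)$$

for a finite positive measure $\nu$.

Our $F$ satisfies these hypotheses. Both $\operatorname{artanh}$ and $\tan$ preserve the upper half-plane, and $|\epsilon\operatorname{artanh}\zeta|<\pi/2$ on $(-\rho,\rho)$. Thus $b_m=\int t^{m-1}d\nu$, and $\nu$ has total mass $b_1=\epsilon$. This gives the upper bound.

As $\zeta\uparrow\rho$, we have $F(\zeta)\sim\dfrac{1-\rho^2}{\epsilon(\rho-\zeta)}$. By dominated convergence,

$$\nu(\{1/\rho\})=\lim_{\zeta\uparrow\rho}\Big(1-\frac\zeta\rho\Big)\frac{F(\zeta)}\zeta=\frac{1-\rho^2}{\epsilon\rho^2}.$$

For odd $m$ the integrand $t^{m-1}$ is nonnegative, so this atom alone gives the lower bound. ∎
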